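# A SHORT PROOF OF STRONG PERTURBATION DUALITY IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Tran Quoc Chien's strong duality theorem equates the weak supremum of a vector problem in real linear spaces with the weak infimum of its perturbation dual. It assumes an ordering cone with nonempty core, a normality condition and a convexity condition. We prove it by separating one point from one convex set, without the abstract duality scheme or conjugate maps. The only theorem quoted is the Hahn–Banach theorem. Dual attainment under Slater's condition and the operator form of the theorem are also proved. The convexity condition is read as saying that a certain set and its convex hull have the same nonempty intrinsic core. An example shows that the theorem is false if the weaker original wording is taken literally.

## 0. INTRODUCTION

Let $X$, $Q$, $Y$ be real linear spaces, with $Y$ ordered by a convex cone $Y_+$ containing $0$. Let $\Phi: X\times Q\to Y\cup\{-\infty,+\infty\}$ be a perturbation of the objective $f=\Phi(\cdot,0)$. We study the problem

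$$\text{(P)}\qquad \operatorname{Sup} f(X)$$

through the sets

$$E=\{(q,y)\in Q\times Y: y\leqq\Phi(x,q)\text{ for some }x\in X\},$$

$$C=\operatorname{conv}E,\qquad A=\{y\in Y:(0,y)\in E\}.$$

The main result of Tran Quoc Chien [1, Theorem 1.7] says that (P) has no duality gap under the weak optimality, normality and convexity conditions. Its proof rewrites (P) as an abstract primal problem and applies two theorems of [2], one on the abstract duality scheme and one on separation of convex sets. The set $E$ is separated from a piece of a segment, and a further argument by contradiction excludes a vertical hyperplane. Related theorems in topological settings use conjugate maps and subgradients [7], the lattice of self-infimal sets [8], or epigraphs of conjugate mappings [9].

We keep the segment of [1] and make two changes. First, we separate only one of its inner points. The functional then increases strictly along the segment, which leaves a strict gap at the endpoint and, for a feasible problem, excludes a vertical hyperplane at once. Second, we replace the whole abstract scheme by a short symmetric observation, Lemma 1.6.

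The tools are classical. Lemma 1.5 is the usual separation of a point from a convex set (see [4, 5]), and we include its proof. The treatment of vertical hyperplanes once a strict gap is known comes from scalar convex duality [3]. Weak suprema go back to Nieuwenhuis [6] and Tanino [7]. Lemma 1.6 is related to their division of the space into points below, on and above a supremal set.

For terminology, [1] refers to [2]. We use the following standard meanings. Write $[c,z[\;=\{c+t(z-c):0\leqq t<1\}$. A point $c\in M$ belongs to the *core* $\operatorname{cor}M$ if for every direction $d$ one has $c+td\in M$ for all small $t>0$. The *intrinsic core* $\operatorname{icr}M$ is the core relative to the affine hull of $M$. The *algebraic closure* $\operatorname{lin}M$ consists of the points $z$ with $[c,z[\;\subset M$ for some $c\in M$. Stars denote algebraic duals.

The following condition is assumed throughout the paper.

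**0.1. Weak Optimality Condition:** $K=\operatorname{cor}Y_+$ is nonempty, and $y<y'$ means $y'-y\in K$.

Note that $K+Y_+\subset K$ and $tK=K$ for $t>0$. For $M\subset Y$ put

$$\operatorname{Sup}M=\{y: y\notin M-K,\ \ y-K\subset M-K\},$$

$$\operatorname{Inf}M=\{y: y\notin M+K,\ \ y+K\subset M+K\},$$

and $\operatorname{Min}M=M\cap\operatorname{Inf}M$. If $M$ contains $\pm\infty$, then $M-K$ stands for $\{y\in Y:y<m\text{ for some }m\in M\}$. Since $f(X)-K=A-K$, we have

$$\operatorname{Sup}f(X)=\operatorname{Sup}A .$$

**0.2. Remark.** Equivalently, $\operatorname{Sup}M$ is the set of weakly maximal points of $L=\operatorname{lin}(M-Y_+)$. Indeed, $y\in L$ if and only if $y-K\subset M-K$, and $y+K$ meets $L$ if and only if $y\in M-K$. We shall not need this description.

## 1. FUNCTIONAL DUALITY

We identify a pair $\varphi=(q^*,y^*)\in Q^*\times Y^*$ with the functional $\varphi(q,y)=\langle q^*,q\rangle+\langle y^*,y\rangle$.

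**1.1. Definition.** For $\varphi=(q^*,y^*)$ with $y^*>0$ on $K$, put

$$v(\varphi)=\{y\in Y:\langle y^*,y\rangle\geqq\langle q^*,q\rangle+\langle y^*,\Phi(x,q)\rangle\ \ \forall (x,q)\in X\times Q\},$$

where $\langle y^*,\pm\infty\rangle=\pm\infty$. Let $\mathscr D_0$ be the set of such pairs with $v(\varphi)\neq\emptyset$, and let $V=v(\mathscr D_0)$ be the union of the sets $v(\varphi)$. The *functional dual* of (P) asks for $\operatorname{Inf}V$.

For nonempty $E$ this definition amounts to

$$y\in V\iff \varphi\leqq\varphi(0,y)\text{ on }E\text{ for some }\varphi=(q^*,y^*)\text{ with }y^*\neq0. \tag{1.1.1}$$

Indeed, a functional positive on $K$ is nonzero, and it is nonnegative on $Y_+$ because $Y_++tK\subset K$ for all $t>0$. This gives "$\Rightarrow$". Conversely, $E-(\{0\}\times Y_+)\subset E$, so if $\varphi$ is bounded above on $E$, then $y^*\geqq0$ on $Y_+$. Such a $y^*$ cannot vanish at a core point of $Y_+$ unless it is zero.

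**1.2. Theorem.** (Weak Duality.) If $y\in V$ and $y<y'$, then $y'\notin A$.

Proof. If $y\in v(\varphi)$, then $\varphi\leqq\varphi(0,y)<\varphi(0,y')$ on $E$. Hence $(0,y')\notin E$. ∎

**1.3. Normality Condition:**

$$y\notin A,\quad y<y'\quad\Longrightarrow\quad(0,y')\notin\operatorname{lin}E .$$

This is Condition 1.4 of [1], rewritten using $A-Y_+=A$ and $K+Y_+=K$.

**1.4. Convexity Condition:**

$$\operatorname{icr}E=\operatorname{icr}C\neq\emptyset .$$

In particular, the condition holds when $E$ is convex and $\operatorname{icr}E\neq\emptyset$. The wording in [1] asks only that $\operatorname{icr}E$ be nonempty and convex. For nonconvex $E$ that is not enough, as Section 3 shows.

**1.5. Lemma.** Let $M$ be a convex subset of a real linear space, $c\in\operatorname{icr}M$ and $w\notin\operatorname{icr}M$. Then some linear functional $\varphi$ satisfies

$$\varphi(c)<\varphi(w)\qquad\text{and}\qquad\varphi\leqq\varphi(w)\text{ on }M .$$

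Proof. Translate so that $c=0$, and let $W=\operatorname{span}M$. If $w\notin W$, take $\varphi=0$ on $W$ and $\varphi(w)=1$.

Let $w\in W$. The Minkowski functional $p(u)=\inf\{t>0:u\in tM\}$ is finite and sublinear on $W$, and $p\leqq1$ on $M$. We have $p(w)\geqq1$. Otherwise, for every $d\in W$ and all small $t>0$, we would have $p(w+td)<1$ and so $w+td\in M$. Hence the functional $sw\mapsto s$ is dominated by $p$ on $\mathbb Rw$. By the Hahn–Banach theorem it extends to a linear $\varphi\leqq p$ on $W$. Any linear extension to the whole space will do. ∎

**1.6. Lemma.** Let $A,V$ be any subsets of $Y$ such that, whenever $y<y'$,

(a) $y\in V\Rightarrow y'\notin A$,

(b) $y\notin A\Rightarrow y'\in V$.

Then $\operatorname{Sup}A=\operatorname{Inf}V$.

Proof. We claim that

$$y\notin A-K\iff y+K\subset V+K .$$

If the left side holds and $k\in K$, then $y+\frac13k\notin A$, so $y+\frac23k\in V$ by (b), and $y+k\in V+K$. If the right side holds, then $y+K$ misses $A$ by (a).

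By contraposition, (a) and (b) are unchanged when $(A,V,K)$ is replaced by $(V,A,-K)$. Therefore also

$$y\notin V+K\iff y-K\subset A-K .$$

The two equivalences turn the definition of $\operatorname{Sup}A$ into that of $\operatorname{Inf}V$. ∎

**1.7. Theorem.** (Strong Duality.) Under Conditions 0.1, 1.3 and 1.4,

$$\operatorname{Sup}f(X)=\operatorname{Inf}v(\mathscr D_0).$$

Proof. If $A=V=\emptyset$, both sides are empty, so we exclude this case. By Theorem 1.2 and Lemma 1.6, it remains to check (b).

Let $y\notin A$, $y<y'$, $z=(0,y')$ and $c\in\operatorname{icr}E=\operatorname{icr}C$. By normality $z\notin\operatorname{lin}E$. So some point $w$ strictly between $c$ and $z$ lies outside $E$, and hence outside $\operatorname{icr}C$. Take $\varphi=(q^*,y^*)$ from Lemma 1.5 for $C$, $c$ and $w$. As $\varphi(c)<\varphi(w)$, the functional increases strictly from $c$ to $z$, and

$$\sup_E\varphi\leqq\varphi(w)<\varphi(0,y'). \tag{1.7.1}$$

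If $A$ contains a point $a$, then $\langle y^*,a\rangle<\langle y^*,y'\rangle$. Thus $y^*\neq0$, and $y'\in V$ by (1.1.1).

If $A=\emptyset$, then $V\neq\emptyset$, so we can pick $\psi\in\mathscr D_0$. This functional is bounded above on $E$ and has a nonzero $Y$-component. For small $\varepsilon>0$, the functional $\varphi+\varepsilon\psi$ has a nonzero $Y$-component too, and by (1.7.1) its supremum on $E$ is less than its value at $(0,y')$. Again $y'\in V$. ∎

The same two lemmas give dual attainment [1, Theorem 1.11]. The separation step is the usual one, as in [1, 9], but there is no need to establish normality first.

**1.8. Slater's Condition:** $0\in\operatorname{icr}E_Q$, where $E_Q$ is the projection of $E$ into $Q$.

**1.9. Theorem.** Under Conditions 0.1, 1.4 and 1.8,

$$\operatorname{Sup}f(X)=\operatorname{Inf}v(\mathscr D_0)=\operatorname{Min}v(\mathscr D_0).$$

Proof. We show that every $y\notin A-K$ lies in $V$. For $k\in K$, the direction $(0,k)$ is parallel to the affine hull of $E$, and $(0,y+tk)\notin E$ for all $t>0$. So $w=(0,y)$ is not in $\operatorname{icr}E=\operatorname{icr}C$. Take $c=(q_0,y_0)\in\operatorname{icr}E$, and take $\varphi=(q^*,y^*)$ from Lemma 1.5 for $C$, $c$ and $w$.

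If $y^*=0$, then $q^*\leqq0$ on $E_Q$ and $\langle q^*,q_0\rangle<0$. This is impossible, since Slater's condition gives $-tq_0\in E_Q$ for small $t>0$. Hence $y\in V$ by (1.1.1).

If $y\notin A$ and $y<y'$, then $y'\notin A-K$. So (b) holds, and Theorem 1.2 and Lemma 1.6 give $\operatorname{Sup}A=\operatorname{Inf}V$. The points of this set lie outside $A-K$, hence in $V$. Thus $\operatorname{Inf}V=\operatorname{Min}V$. ∎

## 2. OPERATOR DUALITY

For completeness we pass to the second dual of [1]. This passage follows the argument given there.

**2.1. Definition.** Let $\mathscr L$ be a set of linear operators from $Q$ to $Y$. Let $V_{\mathscr L}$ consist of those $y\in Y$ for which some $l\in\mathscr L$ satisfies

$$y\not<l(q)+\Phi(x,q)\qquad\forall(x,q)\in X\times Q. \tag{2.1.1}$$

The *operator dual* of (P) asks for $\operatorname{Inf}V_{\mathscr L}$. In [1] the set $V_{\mathscr L}$ is denoted by $v(\mathscr L_0)$.

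**2.2. Completeness Condition:** For each $(q^*,y^*)\in\mathscr D_0$ there is an $l\in\mathscr L$ with $q^*=y^*\circ l$.

**2.3. Theorem.** (Strong Duality.) Assume Conditions 0.1 and 2.2, and let $E$ be convex with $\operatorname{icr}E\neq\emptyset$. Under the normality condition, $\operatorname{Sup}f(X)=\operatorname{Inf}V_{\mathscr L}$. Under Slater's condition,

$$\operatorname{Sup}f(X)=\operatorname{Inf}V_{\mathscr L}=\operatorname{Min}V_{\mathscr L}.$$

Proof. By Theorems 1.7 and 1.9 it suffices to show that $V_{\mathscr L}=V$. If $y\in v(q^*,y^*)$, choose $l\in\mathscr L$ with $q^*=y^*\circ l$. Since $y^*>0$ on $K$, (2.1.1) holds.

Conversely, let $y$ and $l$ satisfy (2.1.1). The convex set $M=\{l(q)+u:(q,u)\in E\}$ contains $M-Y_+$, so it has a nonempty core. It misses $y+K$, so $y\notin\operatorname{cor}M=\operatorname{icr}M$. Lemma 1.5 gives $y^*\neq0$ with $y^*\leqq\langle y^*,y\rangle$ on $M$. Now (1.1.1), applied to $(y^*\circ l,y^*)$, gives $y\in V$. ∎

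The set $E$ is a projection of the hypograph of $\Phi$, so it is convex when $\Phi$ is concave. Theorem 2.3 therefore contains Theorems 2.7 and 2.8 of [1].

## 3. CONVEXITY CONDITION

This section is not needed for the proofs above. It explains our reading of the convexity condition.

**3.1. Example.** Let $X=Q=Y=\mathbb R$, $Y_+=[0,\infty[$ and

$$\Phi(x,q)=\begin{cases}0&\text{if }|q|\leqq1,\\ 3&\text{if }q=2,\\ -\infty&\text{otherwise.}\end{cases}$$

Then $\operatorname{icr}E=\;]-1,1[\;\times\;]-\infty,0[$ is nonempty and convex. The normality condition holds because $E$ is closed, and Slater's condition holds as well. Normalizing $y^*=1$, we find that $y\in V$ exactly when $y\geqq\max\{|q^*|,\,3+2q^*\}$ for some real $q^*$. Thus $V=[1,\infty[$, and

$$\operatorname{Sup}f(X)=\{0\}\neq\{1\}=\operatorname{Inf}V .$$

So convexity of $\operatorname{icr}E$ alone does not suffice. The separation inequality (1.6.1) of [1] is required on all of $E$, and Condition 1.4 justifies that step. The condition is an algebraic form of almost convexity, which is used in scalar perturbation duality in [10].

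**3.2. Remark.** Provided $\operatorname{icr}E\neq\emptyset$, Condition 1.4 covers both situations considered in [1], namely a concave $\Phi$ and a concave extremal-value function. In both there is a convex set $H\supset E$ with $H-(\{0\}\times K)\subset E$. It is $E$ itself in the first case and the hypograph of the extremal-value function in the second.

Given such an $H$, let $z\in\operatorname{icr}C$, let $k\in K$, and let $d$ be parallel to the common affine hull of $C$ and $E$. For small $t>0$, both $z+2td$ and $z+2t(0,k)$ lie in $C$. Their midpoint lies in $C\subset H$, so $z+td\in E$. Hence $\operatorname{icr}C\subset\operatorname{icr}E$, and the reverse inclusion is immediate.

Finally, our proof applies to every feasible problem that satisfies the original wording and has no duality gap. That wording implies $\operatorname{icr}C\neq\emptyset$, and we have the following exact criterion.

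**3.3. Theorem.** Assume Condition 0.1 and $\operatorname{icr}C\neq\emptyset$. Then

$$y\notin A,\quad y<y'\quad\Longrightarrow\quad(0,y')\notin\operatorname{lin}C \tag{3.3.1}$$

is sufficient for $\operatorname{Sup}f(X)=\operatorname{Inf}v(\mathscr D_0)$. If $A\neq\emptyset$, it is also necessary.

Proof. In the proof of Theorem 1.7, Conditions 1.3 and 1.4 served only to find $c\in\operatorname{icr}C$ and a point $w\notin\operatorname{icr}C$ strictly between $c$ and $z$. The present assumptions provide both, which proves sufficiency.

For necessity, let $y\notin A$, $y<y'$ and $k\in K$. Since $A=A-Y_+\neq\emptyset$ and $k$ is a core point of $Y_+$, the number $s=\inf\{t:y-tk\in A\}$ is finite and nonnegative. Put $y_0=y-sk$. For all $\varepsilon>0$ we have $y_0-\varepsilon k\in A$ and $y_0+\varepsilon k\notin A$. Every $k'\in K$ satisfies $\varepsilon k<k'$ for small $\varepsilon$, so $y_0\in\operatorname{Sup}A=\operatorname{Inf}V$.

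As $y_0<y'$, there are $\varphi\in\mathscr D_0$ and $u\in v(\varphi)$ with $u<y'$. The inequality $\varphi\leqq\varphi(0,u)$ holds on $E$, hence on $C$ and on $\operatorname{lin}C$. It fails at $(0,y')$, which proves (3.3.1). ∎
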